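# Exponentially Many Reversals in the Variational Detection of Salt-and-Pepper Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Impulse noise can be removed by minimizing an $\ell_1$ data-fidelity term plus $\beta$ times a smooth convex regularization term. The pixels that the minimizer changes are declared outliers. We show that this decision can depend on $\beta$ in an extremely irregular way. Our examples are constant $n\times n$ images with salt-and-pepper noise at suitably chosen locations, and the regularization uses unweighted differences between the four nearest neighbors. For each potential $|t|^\alpha$ with $1<\alpha<2$ and all large $n$, the decision at one uncorrupted pixel can be reversed $2^{cn}$ times as $\beta$ increases. For each even $\mathcal C^2$ potential with positive second derivative, we obtain $2^{c\sqrt n}$ reversals. The data take only three values, and the minimizer is unique on the range of $\beta$ used. For $\alpha=1$, by contrast, the number of reversals is polynomially bounded.

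**Keywords:** impulse noise, outlier detection, non-smooth data-fidelity, regularization path, lower bounds, maximum principle

## 1. Introduction

Let $y$ be an image with $p=n^2$ pixels, and write $i\sim j$ when $j$ is one of the four nearest neighbors of $i$. Nikolova [8] restores $y$ by minimizing

$$\mathcal F_{\beta,y}(x)=\sum_i|x_i-y_i|+\beta\sum_{\{i,j\}:\,i\sim j}\varphi(x_i-x_j). \tag{1}$$

A minimizer $\hat x$ also serves as a detector: pixel $i$ is declared an outlier if $\hat x_i\ne y_i$. We work under one of two assumptions on the potential.

*H1.* $\varphi(t)=|t|^\alpha$ with $1<\alpha<2$.

*H2.* $\varphi$ is even and $\mathcal C^2$, and $\varphi''>0$ on $\mathbb R$.

The image experiments in [8] use H1. The other smooth potentials proposed there, including $t^2$, $\sqrt{\alpha+t^2}$ and $\log\cosh(t/\alpha)$, satisfy H2.

Theorem 3 of [8] shows that, under a non-degeneracy condition, the detected set is locally constant in the data. For an isolated outlier, a single threshold decides whether it is detected, and the advice on choosing $\beta$ in [8, Section 3.3] starts from that case. One may hope for a global version of these facts, in which the decision at a pixel changes only a few times as $\beta$ grows.

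Say that pixel $i$ has *at least $N$ reversals* in an interval if the interval contains values $\beta_0<\dots<\beta_N$ at which the minimizer is unique and $i$ is alternately detected and not detected. We construct data in $\{-M,0,M\}^p$ for which a pixel of value $0$ has at least $2^{cn}$ reversals under H1, and at least $2^{c\sqrt n}$ under H2. Such data represent a mid-gray image with some black and white pixels.

Exponentially long solution paths are known for other parametric problems. Gärtner, Jaggi and Maria [3] found them for support vector machines. Mairal and Yu [7] built Lasso problems with $p$ variables and $(3^p+1)/2$ linear pieces, and Sharma [10] gave a version with $O(p\log p)$ bits per matrix entry. Random perturbation of the matrix restores a polynomial bound [6]. For $\varphi(t)=t^2$, problem (1) is a Lasso problem whose Gram matrix is the grid Laplacian. Paths for the related class of Stieltjes matrices are studied in [4], and those of the weighted one-dimensional fused Lasso in [1].

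The closest antecedents of our construction are the parametric flow networks of Zadeh [11] and the nested Braess networks of Klimm and Warode [5]. From them we borrow the idea of two rails with crossed connections, each layer doubling the number of oscillations. These exponential examples rely on specially chosen coefficients. In (1) the operator is fixed, all weights are equal, and our data have one amplitude. All the required scales must therefore be produced by the *positions* of the impulses, through equations that are in general nonlinear.

Section 2 constructs the data. Section 3 establishes the doubling mechanism, the lower bounds and two complementary upper bounds. All proofs are collected in the Appendix.

## 2. Construction of the Data

Assume H1 or H2. Replacing $\varphi(t)$ by $\varphi(Mt)/M$, we may take $M=1$. We work on $\mathbb Z^2$ with finitely supported images and crop them at the end.

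### 2.1. Optimality Conditions

Define the *load* at pixel $i$ by

$$\lambda_i(x)=\beta\sum_{j\sim i}\varphi'(x_j-x_i).$$

We recall the following facts from [8, Corollary 1 and Proposition 1].

**Lemma 1.** *An image $x$ minimizes (1) if and only if $\lambda_i(x)=\operatorname{sign}(x_i-y_i)$ wherever $x_i\ne y_i$, and $|\lambda_i(x)|\le1$ elsewhere. If, in addition, $|\lambda_i(x)|<1$ for some $i$, the minimizer is unique.*

### 2.2. Patterns Whose Loads Do Not Depend on $\beta$

Let $s:\mathbb Z^2\to\{-1,0,1\}$ satisfy $|s_i-s_j|\le1$ for $i\sim j$. Put $\Delta s_i=\sum_{j\sim i}(s_j-s_i)$. For every $h>0$,

$$\beta=\frac1{2\varphi'(h)}\quad\Longrightarrow\quad\lambda_i(hs)=\tfrac12\Delta s_i. \tag{2}$$

Call $i$ *critical* if $|\Delta s_i|=2$. By (2), the load of a critical pixel remains exactly at the detection threshold as $h$ and $\beta$ vary together. We assemble $s$ from four pieces, with $s=0$ elsewhere.

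*Blocks.* The block at the *site* $[X,Y]$ is $\{3X,3X+1\}\times\{3Y,3Y+1\}$. It carries $s=1$ or $s=-1$. Two blocks of equal sign at adjacent sites are separated by two critical pixels, which form a *joint*.

*Necks.* A neck is a block in a horizontal run that has been raised by one pixel. Each of its two joints then consists of a single pixel.

*Bars.* A bar replaces the blocks at $[X_1,Y],\dots,[X_2,Y]$, where $X_1<X_2$, by the outline of the rectangle

$$\{3X_1,\dots,3X_2+1\}\times\{3Y-1,\dots,3Y+2\},$$

with the same sign. Vertical bars are defined by exchanging the coordinates.

*Couplers.* A coupler occupies four consecutive sites between a negative block and a positive block. It is shown below together with those two blocks. The symbols `+` and `-` give the sign of $s$, and `o` marks a critical pixel with $s=0$.

```
. . . - - - - - - . . . . . . . .
. . . - o . . o - . . . . . . . .
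. . . - . . . o - . . . . . . . .
- - o - o . o - - . . . . . . + +
- - o - - - - - o o + + + + o + +
. . . . . . . . . + + o o + . . .
. . . . . . . . . + o . . + . . .
. . . . . . . . . + o . o + . . .
. . . . . . . . . + + + + + . . .
```

### 2.3. The Noisy Image

Fix integers $m\ge1$, $L\ge16$ and $1\le N_0<\dots<N_m$. Put

$$H=4N_m,\qquad H_k=H+4k,\qquad \ell_k=(2L-28)N_k,\qquad D=10(H+4mL).$$

*The spine.* Place positive blocks at $[X,0]$ for $2\le X<(m+1)L$. Also set $s=1$ at the pixels $(5,0)$ and $(5,1)$. The pixels $(6,0)$ and $(6,1)$, where $\Delta s=-1$, are the *drivers*.

For $0\le k\le m$, make $[(k+1)L-2,0]$ a neck and call its left joint $P_k$. For $1\le k\le m$, make $[kL+2,0]$ a neck and call its left joint $A_k$. The right joint of the last neck is $Q$.

*The arches.* For $1\le k\le m$, arch $k$ follows the straight runs of sites

$$[-kL,1]\to[-kL,H_k]\to[kL+10,H_k]\to[kL+10,1].$$

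On its top run, columns $kL+2,\dots,kL+5$ hold a coupler. The arch is negative before the coupler and positive after it. The site $[kL+8,H_k]$ is a neck, with left joint $B_k$. Bars replace rows $2,\dots,H_k-2$ of both legs, and columns $-kL+2,\dots,kL$ of the top run.

*The attenuators.* For $0\le k\le m$, start from $[kL+12,0]$ and repeat the following moves $N_k$ times: two sites up, $L-16$ right, two up, $L-16$ left. Put positive blocks on the $\ell_k$ new sites. The pixel just above the upper-left pixel of the last block is a *defect*; it keeps $s=0$.

Number the blocks $1,\dots,\ell_k$ starting from the defect, and let joint $j$ follow block $j$. Joint $\ell_k$ touches the spine and is the *base* of the attenuator. The defect, the blocks and the other joints form its *body*. With this numbering, each attenuator is a translate of an initial part of attenuator $m$.

*The mirror image.* For $i=(i_1,i_2)$, write $\bar i=(1-i_1,1-i_2)$. Add the image of all the preceding pieces under this map, with opposite signs, so that $s_{\bar i}=-s_i$. The names above always refer to the original pieces; their images are called mirror pieces.

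The pixels $A_k$, $B_k$ and $Q$ are *gates*. The gates and the $P_k$ are *terminals*. The data are

$$y_i=\begin{cases}
s_i&\text{if }s_i\ne0,\\
-\Delta s_i/2&\text{if $s_i=0$ and $i$ is critical, but is not a gate or mirror gate},\\
-1&\text{at defects},\\
1&\text{at mirror defects},\\
0&\text{otherwise.}
\end{cases}\tag{3}$$

In particular, $y$ takes values in $\{-1,0,1\}$ and $y_Q=0$.

Critical pixels, defects and mirror defects are called *free*. All other pixels are *fixed*. An edge $ij$ is *flat* if $s_i=s_j$, and *sloped* otherwise. The following properties are read off from the pieces and their coordinates.

**G1.** Neighboring values of $s$ differ by at most one. If $s_i\ne0$, then $\Delta s_i=-2s_i$, except at drivers and mirror drivers.

**G2.** A fixed pixel with $s=0$ has at most one neighbor with $s\ne0$. If it has one, at most two of its other neighbors are free.

**G3.** A terminal has $s=0$, $\Delta s=2$, and two fixed neighbors with $s=0$. A defect has $s=0$, $\Delta s=1$, and three such neighbors.

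**G4.** Delete the terminals and mirror terminals from the set of free pixels. The remaining connected components are those in the table and their mirror images. The component $U_k$ contains attenuator $k$.

| Component | Adjacent terminals, mirror terminals and drivers |
|---|---|
| $\{(5,0),(5,1)\}$ | the drivers |
| $U_0$ | the drivers, $P_0$ |
| $U_k$, $1\le k\le m$ | $A_k,\ B_k,\ P_k$ |
| $V_k$, $0\le k<m$ | $P_k,\ A_{k+1},\ \bar B_{k+1}$ |
| $V_m$ | $P_m,\ Q$ |
| the last block $T$ of the spine | $Q$ |

**G5.** Each of the following connections can be made through the relevant component by a path with at most $D$ edges, of which at most $5L$ are sloped:

- from $P_{k-1}$ to $A_k$, and from $\bar P_{k-1}$ to $B_k$;
- from $A_k$ or $B_k$ to $P_k$, and from a driver to $P_0$, avoiding the attenuator;
- from either pixel of joint $\ell_k-1$ of attenuator $k$ to $P_k$, avoiding the defect.

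The bound on sloped edges holds because a bar can be traversed along its outline, using flat edges only. The whole construction, with a margin of two pixels, fits in a square of side $D$.

### 2.4. An Auxiliary Problem

Define $\rho\in(0,1)$ by $\varphi'(\rho)=\varphi'(1)/3$. Take $\delta>0$ so small that

$$\delta\le\min\{\rho,1-\rho,\tfrac16\},\qquad 5\varphi'(1)<6\varphi'(1-\delta),\qquad \varphi'(1)+2\varphi'(2\delta)<2\varphi'(1-\delta). \tag{4}$$

For $\tau\in[0,\delta]$, put $h=1-\tau$ and $\beta(\tau)=1/(2\varphi'(h))$. This is an increasing function of $\tau$. We seek the minimizer in the form $hs+z$. By (2), its load is $\frac12\Delta s_i+R_i(z)$, where

$$R_i(z)=\sum_{j\sim i}g_{ij}(z_j-z_i),\qquad g_{ij}(t)=\beta\big[\varphi'(h(s_j-s_i)+t)-\varphi'(h(s_j-s_i))\big].$$

Each $g_{ij}$ is strictly increasing and vanishes at zero. Consider the system

$$\begin{aligned}
&z_i=\tau s_i&&\text{at fixed pixels},\\
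&R_i=\tfrac12&&\text{at defects},\\
&R_i=-\tfrac12&&\text{at mirror defects},\\
&z_i\ge0,\quad R_i\le0,\quad z_iR_i=0&&\text{at gates},\\
&z_i\le0,\quad R_i\ge0,\quad z_iR_i=0&&\text{at mirror gates},\\
&R_i=0&&\text{at all other free pixels}.
\end{aligned}\tag{5}$$

**Lemma 2.** *System (5) has a unique solution. It is continuous in $\tau$ and satisfies $z_{\bar i}=-z_i$ and $|z_i|\le\rho$.*

From now on $z$ denotes this solution, and $u_k=z_{P_k}$.

Put $\nu=\alpha-1$ under H1 and $\nu=1$ under H2. There are constants $0<a\le b$, depending only on $\varphi$, such that for $|t|\le2\rho$,

$$\begin{aligned}
a|t|^\nu&\le|g_{ij}(t)|\le b|t|^\nu&&\text{on flat edges},\\
a|t|&\le|g_{ij}(t)|\le b|t|&&\text{on sloped edges}.
\end{aligned}\tag{6}$$

Under H2 this follows from compactness. Under H1 we have $\rho\le1/3$, so $h\pm t$ stays in $[1/6,5/3]$, where $\varphi''$ is positive and bounded. In both cases, $|t|\le|t|^\nu$ on the stated range.

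## 3. Reversals of the Outlier Detector

### 3.1. Attenuation and Transmission

Let $w$ solve the equations of (5) on the body of attenuator $m$, with value zero outside that body. Let $d_j$ be the maximum of $|w|$ on joint $j$; thus $d_{\ell_m}=0$. Put $\kappa=a/(2b)$.

**Lemma 3.** *We have $-\rho\le w<0$ on the body, and*

$$d_j+\kappa d_j^{\nu}\le d_{j-1},\qquad 2\le j\le\ell_m. \tag{7}$$

The influence of defect $k$ on the spine is measured by

$$\varepsilon_k=d_{\ell_k-1}/\kappa\quad(0\le k\le m),\qquad\varepsilon_{m+1}=0.$$

These numbers decrease with $k$. They depend on $\tau$, but will only be compared at a common value of $\tau$.

Let $Z_k$ consist of the $V_j$ with $j\ge k$, the $U_j,A_j,B_j,P_j$ with $j>k$, the pixel $Q$, the block $T$, and all their mirror images.

**Lemma 4.** *Let $0\le k\le m$ and $\mu_k=\max\{|u_k|,\varepsilon_{k+1}\}$.*

(a) *On $Z_k$, we have $z\ge-\mu_k$ outside the bodies, and $z\le\mu_k$ outside the mirror bodies.*

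(b) *We have $u_k\ge-\varepsilon_k$, and $z\ge-\varepsilon_k$ on $U_k$ outside its body.*

The next lemma is a Harnack-type estimate in the opposite direction. Define

$$C_0=1+(3b/a)^{1/\nu},\qquad K=4\kappa^{-2}C_0^{D},\qquad\gamma=\nu^{5L},\qquad\Gamma(t)=K\max\{t,t^\gamma\}.$$

**Lemma 5.** *Let $i_0,\dots,i_r$ be a path with at most $D$ edges, of which at most $5L$ are sloped. Let $\sigma\in\{-1,1\}$ and $\mu\ge0$. Suppose that, for each $t\ge1$, we have $\sigma R_{i_t}\le0$, and $\sigma z\ge-\mu$ at $i_t$ and its neighbors. Then*

$$\sigma z_{i_r}\le\mu\quad\Longrightarrow\quad\sigma z_{i_0}\le\Gamma(\mu).$$

### 3.2. Doubling the Number of Oscillations

Write $\Gamma_j$ for the $j$-fold iterate of $\Gamma$, and put $\eta_k=\Gamma_2(\varepsilon_{k+1})$. The attenuators will be chosen so that

$$\Gamma(\varepsilon_0)<\delta,\qquad\Gamma_4(\varepsilon_{k+1})<\varepsilon_k\quad(0\le k\le m),\qquad\text{for all }\tau\in[0,\delta]. \tag{8}$$

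In particular, $\varepsilon_{k+1}\le\eta_k<\varepsilon_k$.

**Proposition 1.** *Assume (8). For $1\le k\le m$,*

$$|u_{k-1}|>\eta_{k-1}\ \Longrightarrow\ u_k>\eta_k,\qquad\quad u_{k-1}=0\ \Longrightarrow\ u_k<-\eta_k. \tag{9}$$

*Moreover, $u_0>\eta_0$ when $\tau=\delta$, and $u_0<-\eta_0$ whenever $\tau\le\eta_0$.*

Thus $u_k$ behaves like $|u_{k-1}|$ minus a small offset. A positive $u_{k-1}$ is transmitted through $A_k$. A negative one is transmitted through $B_k$, because its mirror value is positive. The defect supplies the offset.

**Proposition 2.** *Assume (8) and $n\ge D$, and crop (3) to an $n\times n$ square containing the construction and its margin. There is $\tau_*\in(0,\delta)$ such that $hs+z$ is the unique minimizer of $\mathcal F_{\beta(\tau),y}$ for every $\tau\in[\tau_*,\delta]$. The pixel $Q$ has at least $2^{m-1}$ reversals in $[\beta(\tau_*),\beta(\delta)]$.*

### 3.3. Lower and Upper Bounds

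We now return to an arbitrary amplitude $M>0$ and put $\beta_*=1/(2\varphi'(M))$.

**Theorem 1.** *Assume H1. There is $c=c(\alpha)>0$ with the following property. For every $M>0$, every $\xi>0$ and all sufficiently large $n$, there are data $y\in\{-M,0,M\}^{n\times n}$, a pixel $Q$ with $y_Q=0$, and an interval $I\subset(\beta_*,\beta_*+\xi)$ such that:*

(i) *the minimizer of (1) is unique for every $\beta\in I$;*

(ii) *the pixel $Q$ has at least $2^{cn}$ reversals in $I$.*

**Theorem 2.** *Under H2, the same statement holds with $2^{c\sqrt n}$ in place of $2^{cn}$, where $c=c(\varphi,M)>0$.*

The two exponents differ because of (7). Under H1, an attenuator produces doubly exponential decay, while transmission along a bar loses at most a constant factor per pixel. Short, straight attenuators then suffice. Under H2 the attenuators must be much longer, and are folded.

For comparison, standard arguments give the following upper bounds. Part (a) uses the level-set decomposition familiar from $L^1$ total variation denoising [2].

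**Proposition 3.** *Let $y\in\mathbb R^{n\times n}$ be arbitrary.*

(a) *For $\varphi(t)=|t|$, a pixel has at most $4n^4$ reversals.*

(b) *For $\varphi(t)=|t|^\alpha$ with rational $\alpha\in(1,2]$, a pixel has at most $2^{C(\alpha)n^2}$ reversals.*

### 3.4. Interpretation of the Results

*Choice of $\beta$.* The values of $\beta$ for which a given regular pixel is preserved need not form an interval, or a union of polynomially many intervals. Under H1 or H2, listing the successive detected sets can take superpolynomial time, although the input has only two bits per pixel.

*Limits of stability.* For $\varphi(t)=|t|^\alpha$, the minimizer for $(\beta,My)$ is $M$ times the minimizer for $(\beta M^{\alpha-1},y)$. The same numbers of reversals therefore occur at any *fixed* $\beta$, when only the common amplitude of the impulses varies. The local stability proved in [8] cannot be strengthened to a polynomial bound on the number of changes along a ray of data.

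*The role of smoothness.* In the family $|t|^\alpha$ with $1\le\alpha\le2$, the worst-case number of reversals on three-valued images is polynomial in $n$ exactly when $\alpha=1$.

*Scope.* The impulse locations are chosen adversarially, and the constants have not been optimized. The results concern the exact test $\hat x_i\ne y_i$, and the displacement of $Q$ is small. For rational $1<\alpha<2$, we leave open where the worst case lies between $2^{cn}$ and $2^{Cn^2}$.

## Appendix

For a finite connected set $S$, let $\partial S$ be the set of its outside neighbors. We use three elementary facts.

**Comparison.** *If $R_i(v)\ge R_i(v')$ on $S$, then $v-v'\le\max_{\partial S}(v-v')$ on $S$. Equality at a pixel of $S$ forces $v-v'$ to be constant on $S\cup\partial S$.*

Indeed, at a maximum of $v-v'$ in $S$, each term of $R_i(v)$ is at most the corresponding term of $R_i(v')$. All these terms must be equal, so the maximum spreads to every neighbor. We often compare with a constant, for which $R=0$.

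**Terminal rule.** *A terminal with $z>0$ has a neighbor with a strictly larger value. A terminal with $z<0$ has a neighbor with a strictly smaller value.*

This holds because such a terminal has $R=0$ and, by G3, a neighbor of value zero.

**Joint inequality.** *Let $v$ be $z$ or $w$. Suppose that its minimum on a joint of an attenuator is $v_i=-e<0$, that $R_i(v)=0$, and that both block neighbors of $i$ have $v\ge-e-t$, where $t\ge0$. Then*

$$\kappa e^\nu\le t. \tag{10}$$

By (6), the fixed neighbor of $i$ contributes at least $ae^\nu$ to $R_i$. The other pixel of the joint contributes a nonnegative amount. Each block neighbor contributes at least $-bt$. This gives (10).

**Proof of Lemma 1.** The first assertion is the condition $0\in\partial\mathcal F_{\beta,y}(x)$. By strict convexity of $\varphi$, two minimizers have the same differences on all edges. They therefore differ by a constant and have the same loads. Both equal $y_i$ at a pixel with $|\lambda_i|<1$, so the constant is zero. ∎

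**Proof of Lemma 2.** Consider

$$\sum_{\{i,j\}}\int_0^{z_j-z_i}g_{ij}(t)\,dt+\frac12\sum_{i\text{ a defect}}(z_i-z_{\bar i}),$$

where the first sum is over edges meeting a free pixel. Prescribe the fixed values and the sign constraints in (5). Then (5) is the optimality system for this function.

Each edge term is nonnegative, strictly convex and coercive in its difference, and each free pixel is connected to a fixed one. The three fixed edges at a defect or mirror defect have total asymptotic slope greater than $3\beta\varphi'(h)=3/2$, which dominates the linear term. The function is thus strictly convex and coercive. This proves existence and uniqueness. Since (5) is invariant under $z_i\mapsto-z_{\bar i}$, the solution is odd.

Suppose $\min z=-e<-\rho$. A pixel attaining this minimum is free, since $\tau\le\rho$. It is not a defect, since there we would have

$$R_i\ge3\beta\varphi'(e)>\beta\varphi'(1)\ge\tfrac12.$$

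Hence $R_i\le0$, and all its neighbors also attain the minimum. This gives a nonempty finite subset of $\mathbb Z^2$ closed under adjacency, which is impossible. By oddness, $|z|\le\rho$. Continuity in $\tau$ follows from this bound, uniqueness and the closedness of (5). ∎

**Proof of Lemma 3.** Existence, uniqueness and the bound $w\ge-\rho$ follow as in Lemma 2. On the body $R(w)\ge0$, with strict inequality at the defect. Comparison with zero gives $w<0$.

For $2\le j<\ell_m$, comparison on blocks $j$ and $j+1$, followed by (10), yields

$$d_j+\kappa d_j^\nu\le\max\{d_{j-1},d_j,d_{j+1}\}.$$

Inequality (7) is trivial for $j=\ell_m$. If it holds for $j+1$, then $d_{j+1}\le d_j$. As $d_j>0$, the maximum above must be $d_{j-1}$. Backward induction proves (7). ∎

Below, $w$ also denotes its translate to any other attenuator.

**Proof of Lemma 4.** We first prove a minimum principle. Let $S$ be a union of components from G4, terminals and mirror terminals. Let $\mu\ge0$ satisfy $\mu\ge\varepsilon_j$ for every attenuator $j$ contained in $S$. We claim that if $z\ge-\mu$ on $\partial S$, then $z\ge-\mu$ on the set $S^\circ$ obtained by deleting the bodies from $S$. Mirror bodies are not deleted.

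Otherwise, let the minimum on $S^\circ$ be $z_i=-e<-\mu$. Suppose that $i$ belongs to the base of attenuator $j$. Comparison on its body gives $z\ge w-e$. On block $\ell_j$ we have $w\ge-d_{\ell_j-1}$. Thus (10) gives

$$e\le e^\nu\le d_{\ell_j-1}/\kappa=\varepsilon_j,$$

a contradiction. So $i$ is not in a base, and all its neighbors lie in $S^\circ\cup\partial S$. Since $z_i<0$ and $i$ is not a defect, $R_i\le0$. All its neighbors therefore have value $-e$ and belong to $S^\circ$. Again we obtain a finite set closed under adjacency. This proves the claim.

For (a), apply the claim to $Z_k$, whose boundary values are $0$ and $\pm u_k$, and then use oddness.

For (b), apply it to $U_k$ with $\mu=\max\{-u_k,\varepsilon_k\}$. This is allowed because gates and drivers have $z\ge0$. If $u_k<-\varepsilon_k$, this bound and (a) show that no neighbor of $P_k$ has value below $u_k$, contrary to the terminal rule. Hence $\mu=\varepsilon_k$. ∎

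**Proof of Lemma 5.** If $\mu\ge\rho$, the conclusion follows from Lemma 2. Assume $\mu<\rho$. The bounds (6) are symmetric in the sign of the argument, so we may take $\sigma=1$. Put $v=z+\mu$; at all pixels involved, $0\le v\le2\rho$.

Let $j=i_t$ and $i=i_{t-1}$. Each of the three neighbors of $j$ other than $i$ contributes at least $-bv_j^\nu$ to $R_j$. Hence

$$g_{ji}(v_i-v_j)\le3bv_j^\nu.$$

By (6), this gives $v_i\le C_0v_j$ on a flat edge and $v_i\le C_0v_j^\nu$ on a sloped edge. If the path has $E\le5L$ sloped edges, iteration yields

$$z_{i_0}\le v_{i_0}\le C_0^D(2\mu)^{\nu^E}\le2C_0^D\mu^\gamma\le\Gamma(\mu).\qquad∎$$

**Proof of Proposition 1.** All paths used below are those of G5.

*Positive values.* Suppose $u_k\le\varepsilon_k$. By Lemma 4, $|u_k|\le\varepsilon_k$, and $z\ge-\varepsilon_k$ on $V_k$ and on $U_k$ outside its body. Apply Lemma 5 with $\sigma=1$ and $\mu=\varepsilon_k$ to the paths from the drivers or gates to $P_k$.

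For $k=0$, this gives $\tau\le\Gamma(\varepsilon_0)<\delta$. Thus $u_0>\varepsilon_0>\eta_0$ at $\tau=\delta$.

For $k\ge1$, it gives

$$0\le z_{A_k},z_{B_k}\le\mu':=\Gamma(\varepsilon_k).$$

If $u_{k-1}\ge0$, all boundary values of $V_{k-1}$ are at least $-\mu'$, so $z\ge-\mu'$ on $V_{k-1}$. The neighbor of $A_k$ in $U_k$ satisfies the same bound, and $R_{A_k}\le0$. Lemma 5, applied to the path from $P_{k-1}$ to $A_k$, gives

$$u_{k-1}\le\Gamma(\mu')=\eta_{k-1}.$$

If $u_{k-1}<0$, use $\bar V_{k-1}$ and the path from $\bar P_{k-1}$ to $B_k$ instead. This gives $-u_{k-1}\le\eta_{k-1}$. Consequently, $|u_{k-1}|>\eta_{k-1}$ implies $u_k>\varepsilon_k>\eta_k$.

*Negative values.* Assume either that $k\ge1$ and $u_{k-1}=0$, or that $k=0$ and $\tau\le\eta_0$. Put $\mu=\max_{\partial U_k}z$. Since $R\ge0$ on $U_k$, comparison gives $z\le\mu$ there.

We claim that $\mu\le\eta_k$. Otherwise, $\mu$ is positive and is attained at a terminal. If $k\ge1$, the boundary values of $V_{k-1}$ and $\bar V_{k-1}$ are among $0,\pm z_{A_k},\pm z_{B_k}$, so $z\le\mu$ on both components. If the terminal is $P_k$, Lemma 4(a) also gives $z\le\mu$ on $V_k$. In every case the terminal rule is violated. This proves the claim.

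Suppose now that $u_k\ge-\eta_k$. Then $|u_k|\le\eta_k$, so $z\le\eta_k$ on $V_k$ as well. Choose a pixel $i$ in joint $\ell_k-1$ of attenuator $k$ with $w_i=-d_{\ell_k-1}$. Lemma 5 with $\sigma=-1$ gives

$$-z_i\le\Gamma(\eta_k).$$

On the other hand, comparison on the body gives $z-w\le\eta_k+d_{\ell_k}$. By (7), $(1+\kappa)d_{\ell_k}\le d_{\ell_k-1}$. Therefore

$$-z_i\ge d_{\ell_k-1}-d_{\ell_k}-\eta_k\ge\tfrac12\kappa^2\varepsilon_k-\eta_k.$$

The two estimates imply

$$\varepsilon_k\le4\kappa^{-2}\Gamma(\eta_k)\le\Gamma_2(\eta_k)=\Gamma_4(\varepsilon_{k+1}),$$

contrary to (8). Hence $u_k<-\eta_k$. ∎

**Proof of Proposition 2.** By Proposition 1, $u_0(0)<0<u_0(\delta)$. Let $\tau_*$ be the largest zero of $u_0$, and fix $\tau\in[\tau_*,\delta]$. Then $u_0\ge0$, so Proposition 1 gives $\tau>\eta_0\ge\varepsilon_1$.

*Range of the candidate.* If $u_0>\tau$, comparison on $U_0$ and Lemma 4(a) contradict the terminal rule at $P_0$. Thus $0\le u_0\le\tau$. It follows that $z\le\tau$ on $U_0$ and on $Z_0$ outside the mirror bodies. Also $0\le z\le\tau$ on $\{(5,0),(5,1)\}$. These sets and the drivers contain every pixel with $s=1$. By oddness, Lemma 2 and (4), the image $x=hs+z$ satisfies

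$$0\le s_ix_i\le1\quad\text{if }s_i\ne0,\qquad|x_i|\le\rho\quad\text{if }s_i=0. \tag{11}$$

*Optimality.* We check Lemma 1 for each type of pixel. Mirror pixels follow by symmetry.

- At a free pixel other than a gate or mirror gate, (3), (5), G1 and G3 give $y_i=\pm1$ and $\lambda_i=-y_i$. Since $|x_i|\le1$, the optimality condition holds.
- At a gate, $y_i=0$, $x_i\ge0$ and $\lambda_i=1+R_i\le1$, with equality if $x_i>0$. If $x_i=0$, all neighbors are nonnegative by (11), so $\lambda_i\ge0$.
- At a fixed pixel with $s_i=0$, we have $x_i=y_i=0$. By G2, (11) and (4),
$$|\lambda_i|\le\beta\max\{\varphi'(1)+2\varphi'(\rho),\,4\varphi'(\rho)\}=\frac{5\varphi'(1)}{6\varphi'(h)}<1.$$
- At a driver, $x_i=y_i=1$. Its vertical neighbors have values $0$ and $1$. Its horizontal neighbors have values in $[1-2\delta,1]$, by the bounds above, Lemma 4(b) and $\varepsilon_0<\delta$. Hence $|\lambda_i|\le\beta(\varphi'(1)+2\varphi'(2\delta))<1$.

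Cropping removes only edges on which both values are zero. Thus $x$ is the unique minimizer.

*The decision at $Q$.* If $u_m>0$ and $z_Q=0$, comparison gives $z>0$ on $V_m$ and $z=0$ on $T$. Then $R_Q>0$, contrary to (5). If $u_m<0$ and $z_Q>0$, comparison gives $z\le z_Q$ on $V_m\cup T$, contrary to the terminal rule. So $Q$ is detected when $u_m>0$, and is not detected when $u_m<0$.

*Counting.* We show that $[\tau_*,\delta]$ contains $2^{k-1}+1$ increasing values of $\tau$ at which $u_k$ alternates in sign and $|u_k|>\eta_k$. For $k=1$, Proposition 1 shows that $\tau_*$ and $\delta$ are such values.

Given such values for $k-1$, (9) yields $u_k>\eta_k$ at each of them. Between any two consecutive values, $u_{k-1}$ has a zero, and there $u_k<-\eta_k$. This completes the induction. The case $k=m$ gives $2^{m-1}$ reversals. ∎

**Proof of Theorem 1.** By homogeneity, rescaling $M$ only rescales $\beta$, so take $M=1$. Choose $\delta$ satisfying (4) and $\beta(\delta)<\beta_*+\xi$. Take $L=16$, so that $\gamma$ depends only on $\alpha$.

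Fix $q\in(1,1/\nu)$ and write $e_j=d_j/\kappa$. By (7),

$$e_j\le\frac{e_{j-1}}{1+\kappa},\qquad e_j\le\kappa^{-1}e_{j-1}^{1/\nu}.$$

Since $e_1\le1/\kappa$, there is an integer $j_*$, depending only on $\alpha$, such that whenever $\ell_m>j_*$,

$$e_{j_*}\le\tfrac12,\qquad e_{j+1}\le e_j^q\quad(j_*\le j<\ell_m).$$

Choose an integer $r\ge1$ with $q^r\ge2/\gamma^4$, and set $N_k=r(m+k)$. Then $\ell_k=4r(m+k)$, and $D$ is a constant multiple of $m$. In particular, $\log K=O(m)$. For large $m$, uniformly in $\tau$,

$$\varepsilon_0\le2^{-q^{\,4rm-1-j_*}},\qquad\varepsilon_{k+1}\le\varepsilon_k^{2/\gamma^4}.$$

The first bound is doubly exponential in $m$. Hence $\Gamma(\varepsilon_0)<\delta$ and $K^4\varepsilon_0<1$ for large $m$. For $0\le t\le1$, induction gives $\Gamma_j(t)\le K^jt^{\gamma^j}$. Since $\varepsilon_k>0$ for $k\le m$, we obtain

$$\Gamma_4(\varepsilon_{k+1})\le K^4\varepsilon_k^2<\varepsilon_k.$$

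Thus (8) holds. Given a large $n$, take the largest $m$ with $D\le n$ and apply Proposition 2. ∎

**Proof of Theorem 2.** Normalize $M=1$ as in Section 2, and choose $\delta$ as above. Now $\nu=1$ and $\Gamma(t)=Kt$. Take $L=C_1m$, with an integer $C_1\ge28$, and put $N_k=(k+1)L$. Then

$$D\le120mL,\qquad\ell_0\ge L^2,\qquad\ell_{k+1}-\ell_k\ge L^2.$$

Thus $\log K\le C_2mL$, where $C_2$ depends only on the normalized potential. By (7),

$$\varepsilon_0\le\kappa^{-1}(1+\kappa)^{2-L^2},\qquad\varepsilon_{k+1}\le(1+\kappa)^{-L^2}\varepsilon_k.$$

Choose $C_1$ so that $C_1\log(1+\kappa)>4C_2$. Then $K^4\varepsilon_{k+1}<\varepsilon_k$, and $K\varepsilon_0\to0$ uniformly in $\tau$ as $m\to\infty$. So (8) holds for large $m$. Since $D\le120C_1m^2$, Proposition 2 applies with $m=\lfloor\sqrt{n/(120C_1)}\rfloor$. ∎

**Proof of Proposition 3.** (a) Fix $x$. The directional derivative $G(v)=\mathcal F'_{\beta,y}(x;v)$ is a sum of a linear form and terms $|v_i|$ and $\beta|v_i-v_j|$. Hence

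$$G(v)=\int_0^\infty\big[G(\mathbf 1_{\{v>t\}})+G(-\mathbf 1_{\{v<-t\}})\big]\,dt.$$

So $x$ is a minimizer exactly when $G(\pm\mathbf 1_S)\ge0$ for every set $S$ of pixels. Each of these numbers has the form $k+\beta l$, with integers $|k|\le p$ and $|l|\le2p$ independent of $\beta$. The set of minimizers is therefore constant between consecutive members of a set of at most $2p^2$ positive fractions. This allows at most $4p^2$ reversals.

(b) We use the following theorem of Pollack and Roy [9]. For $S$ real polynomials of degree at most $d$ in $k\le S$ variables, the realizable sign conditions have at most $(CSd/k)^k$ connected components in total, where $C$ is absolute.

Write $\alpha-1=r/q$ with positive integers $r,q$. For each edge, with a fixed orientation, introduce a variable $t$ satisfying $x_j-x_i=t|t|^{q-1}$. Then $\varphi'(x_j-x_i)=\alpha t|t|^{r-1}$. The conditions of Lemma 1 and the decision at each pixel are now determined by the signs of $O(p)$ polynomials of bounded degree in $\Theta(p)$ variables, including $\beta$. There are $2^{O(p)}$ components.

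Let $\beta_0<\dots<\beta_N$ witness the reversals. If the points corresponding to $\beta_j<\beta_k$ lay in one component, its projection onto the $\beta$-axis would contain $\beta_{j+1}$. There would then be a minimizer at $\beta_{j+1}$ with the same decision as at $\beta_j$, contrary to uniqueness. Hence $N+1$ is at most the number of components. ∎
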